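\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{The Perils of Long Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malevolent principal offers a menu of actions to an agent whose posteriors need not be Bayesian. We ask how long the menu must be to exploit her. With two states, one action is enough. With $n\ge3$ states, no fixed length is. If no state has prior probability above one half, then for every $k$ some agent is safe against all $k$-action menus, yet loses nearly her whole stake, with probability near one, to a menu of $O(k)$ actions. For $n\geq 3$ and every full-support prior, we find the limit as $k\to\infty$ of the worst loss per unit of stake among agents who are safe against $k$ actions. If the agent errs only by overreacting, that worst loss instead vanishes, at the exact order $k^{-1/(n-1)}$.
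\end{abstract}

\section{Exploitation That Short Menus Miss}

One way to judge an updating rule is to ask whether somebody can make money from it. Von Beringe and Whitmeyer (2024) give this job to a principal who knows the agent's rule but does not see her signal. He posts a menu of actions, and she takes one of them or walks away. They show that an agent who underreacts never loses on average, whereas an agent with an overly extreme posterior can be made to lose.

Their principal has little use for his menu. Whenever he exploits an agent in that paper, he does so with a single action. The proof that underreaction is safe also starts from one action, and adds further actions by induction. Is this a general feature of the problem? If no menu of $k$ actions can hurt an agent, how much can a longer menu take from her? We use two notions to answer.

\medskip
\noindent\textbf{Safety against short menus:} An agent is \emph{$k$-proof} if no menu with at most $k$ actions, however large its stakes, gives her a negative expected payoff.

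\medskip
\noindent\textbf{Exposure:} An agent's \emph{exposure} is her largest expected loss over menus of any length with payoffs in $[-1,1]$.

\medskip
In two cases the length of the menu is irrelevant. A $1$-proof agent cannot be exploited if there are two states, or if she updates deterministically from a signal with affinely independent Bayesian posteriors (Proposition~\ref{one}). The second case is the main specification of von Beringe and Whitmeyer.

Now allow $n\ge3$ states and arbitrary finite signals, and fix a full-support prior $\mu$. Our main result, Theorem~\ref{main}, is that the supremum of exposure over $k$-proof agents is at least
\[
\Lambda(\mu)=\min\Big\{1,\ 2\big(1-\max_\theta\mu(\theta)\big)\Big\}
\]
for every $k$, and converges to this number as $k$ grows. If no state is more likely than not, safety against $k$ actions therefore gives no guarantee at all: nearly the whole stake can be lost, nearly surely. For a given prior and accuracy, $O(k)$ signal realizations and $O(k)$ actions suffice.

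Here is the idea for three equally likely states. The agent is asked to name the state, winning one if she is right and losing one otherwise. Her belief is almost always close to fifty--fifty between two states, and to a first approximation it is accurate. But she errs by a tiny amount, always toward the wrong side of some dividing curve. If the curve were straight, a short menu would reveal the pattern. We bend it slightly. A short menu has few lines of indifference, so it catches few of her errors, and occasional accurate information makes up for those. A long menu follows the curve and catches them all.

The kind of error matters. With $n\geq 3$ states, a loss that does not vanish with $k$ is possible even if the agent merely overreacts to some realizations and underreacts to the rest (Proposition~\ref{mixed}). If her only errors are overreactions, the worst exposure of a $k$-proof agent has exact order $k^{-1/(n-1)}$, with constants depending on the prior (Theorem~\ref{rate}). So underreaction, which is harmless alone, can conceal a large vulnerability created by overreaction. For agents who err only by overreacting we also find the exact menu length. If such an agent is exploitable and holds $m\geq4$ distinct posteriors, $m-3$ actions always suffice, and this many can be necessary (Theorem~\ref{count}).\footnote{These are worst-case results. We do not claim that the agents we construct resemble those observed in experiments.}

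Morris and Shin (1997) and Braghieri (2023) characterize the agents for whom information is harmless in \emph{all} decision problems; see also Whitmeyer (2026). Restricting the number of actions goes back to Blackwell (1951, 1953). The resulting comparisons of experiments for Bayesians are known to differ (see Bertschinger and Rauh, 2014), and convex functions of two variables rarely decompose into simpler ones (Johansen, 1974). Some gap between short and long menus is thus to be expected. Our contribution is to determine its size.

Exposure is, within a factor of two, the per-period U-calibration error of Kleinberg, Paes Leme, Schneider, and Teng (2023). They show that with three outcomes it is not controlled by calibration of each outcome separately, and that with four or more outcomes no finite-parameter family generates the proper scoring rules. Theorem~\ref{main} shows that already with three outcomes one can pass every $k$-action test and have nearly maximal exposure. Zhao et al.\ (2021) study a related notion of calibration for decision makers with few actions.

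Finally, short menus can earn a negligible fraction of a multi-good monopolist's optimal revenue (Briest et al., 2015; Hart and Nisan, 2019). With bounded valuations, however, the additive loss vanishes as menus grow. Our overreacting agents share that property, and our general agents do not. We borrow two ideas from this literature: discounting prices before rounding a menu, and Gonczarowski's (2018) use of a curved boundary that short menus cannot follow.

\section{Screening With at Most $k$ Actions}

The state is drawn from a set $\Theta$ of $n\ge2$ elements according to a full-support prior $\mu$. Write $d=n-1$, $\underline\mu=\min_\theta\mu(\theta)$, and $e_\theta$ for the point mass on $\theta$. An \emph{action} is a vector $a\in\mathbb R^\Theta$, and $a(y)=\sum_\theta y(\theta)a(\theta)$ is its value at belief $y$. A \emph{menu} is a compact set $A$ of actions that contains the outside option $0$. Its \emph{size} is the number of its nonzero elements, and its value function is $V_A(y)=\max_{a\in A}a(y)\ge0$. Events unfold in three stages:
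\begin{enumerate}
\item Nature draws the state and a signal realization, which only the agent sees.
\item The agent forms a belief, and the principal posts a menu.
\item The agent picks an action that is optimal at her belief, and is paid.
\end{enumerate}

The agent acts on her belief alone, so we pool realizations that lead to the same belief. An \emph{agent} is then a finite list of \emph{types} $(p_i,x_i,\hat x_i)_{i=1}^m$ with distinct beliefs $\hat x_i$. Here $p_i>0$ is the probability that she holds belief $\hat x_i$, and $x_i$ is the Bayesian posterior given that event. Thus $\sum_ip_ix_i=\mu$.\footnote{Every such list arises from a deterministic rule and the signal $\pi(i\mid\theta)=p_ix_i(\theta)/\mu(\theta)$. It also arises from a fully revealing signal and random mistakes, as in \S3.4 of von Beringe and Whitmeyer (2024). With random mistakes, our examples are therefore compatible with their assumption of affine independence.} Her payoff from $A$ is
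\[
U(A)=\sum_ip_i\,a_i(x_i),
\]
where $a_i\in A$ is optimal at $\hat x_i$. As in von Beringe and Whitmeyer, ties are broken in the principal's favor. Every other optimal selection therefore pays at least $U(A)$.

\begin{definition}
An agent is \textbf{exploitable} if $U(A)<0$ for some menu $A$. For $k\geq1$, she is \textbf{$k$-proof} if $U(A)\ge0$ for every menu of size at most $k$. Her \textbf{exposure} is $L=\sup\{-U(A):A\subset[-1,1]^\Theta\}$.
\end{definition}

Unchosen actions can be deleted, so an $m$-proof agent with $m$ types is unexploitable. We record two more observations. Let $I(A)=\sum_\theta\mu(\theta)V_A(e_\theta)$ be the payoff of a fully informed Bayesian.

\begin{remark}\label{bound}
If $a\in A$ is optimal at a full-support belief $y$, then $\|a\|_\infty\le I(A)/(\underline\mu\min_\theta y(\theta))$.
\end{remark}

Indeed, every $a(\theta)$ is at most $I(A)/\underline\mu$, and so $0\le a(y)\le y(\theta)a(\theta)+I(A)/\underline\mu$.

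The second observation turns approximate safety into exact safety. A \emph{population} is a finite list of types with total probability one. Its beliefs may repeat, and its mean Bayesian posterior $\bar x$ may differ from $\mu$.

\begin{remark}\label{cushion}
Let $\kappa>0$. Suppose a population has $\bar x\le(1+\kappa)\mu$ and earns at least $-\kappa I(A)$ from every menu $A$ of size at most $k$, however ties are broken. Add fully informed types $x=\hat x=e_\theta$ with weights $(1+2\kappa)\mu(\theta)-\bar x(\theta)$, divide all weights by $1+2\kappa$, and pool equal beliefs. The result is a $k$-proof agent.
\end{remark}

Before normalization the added types have total weight $2\kappa$ and earn at least $\kappa I(A)$. Pooling only restricts how ties can be broken.

\section{Short Versus Long Menus}

We keep the definitions of under- and overreaction of von Beringe and Whitmeyer.

\begin{definition}
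Type $i$ \textbf{underreacts} if $\hat x_i$ lies on the closed segment from $\mu$ to $x_i$. She \textbf{overreacts} if $x_i=\lambda_i\mu+(1-\lambda_i)\hat x_i$ for some $\lambda_i\in(0,1)$, and is \textbf{Bayesian} if this holds with $\lambda_i=0$. An agent is an \textbf{overreacter} if each of her types overreacts or is Bayesian.
\end{definition}

\subsection{Some Agents for Whom One Action Decides}

We begin with the benchmark. The first case below uses the standard decomposition of one-dimensional decision problems into threshold bets (Schervish, 1989). The second leads to a dominant-diagonal condition in the spirit of Morris and Shin (1997).

\begin{proposition}\label{one}
Suppose $x_1,\dots,x_m$ are collinear or affinely independent. If the agent is $1$-proof, she is unexploitable.
\end{proposition}

\begin{proof}
Let $X=\{x_1,\dots,x_m\}$. Every $\hat x_j$ lies in $\conv X$. Otherwise, as in Lemma 3.3 of von Beringe and Whitmeyer, an action that is positive at $\hat x_j$ and negative on $\conv X$ exploits her.

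\medskip\noindent\textbf{Collinear posteriors.} Add a type of probability zero with belief $\mu$ if there is none. Index the types by consecutive integers along the line, with $\hat x_0=\mu$. Given a menu, put $b_j=a_j-a_{j-1}$ for $j\ge1$. Since $b_j(\hat x_{j-1})\le0\le b_j(\hat x_j)$, it is optimal for exactly the types $i\ge j$ to accept $b_j$ when it is offered alone. Hence $\sum_{i\ge j}p_ib_j(x_i)\ge0$. Summing over $j$ gives $\sum_{i>0}p_i(a_i-a_0)(x_i)\ge0$, and the same holds for $i<0$. Therefore $U(A)\ge a_0(\mu)\ge0$.

\medskip\noindent\textbf{Affinely independent posteriors.} Suppose an action $b$ vanishes at every $\hat x_i$. Choose an action $a$ and label the types so that $a(\hat x_1)>\dots>a(\hat x_m)$. After adding a constant to $a$, exactly the types $1,\dots,j$ accept $a+cb$, for every real $c$. So $\sum_{i\le j}p_ib(x_i)=0$ for every $j$, and $b$ vanishes on $X$. It follows that the $m$ beliefs span the $m$-dimensional linear span of $X$, and form a basis of it.

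Write $p_ix_i=\sum_jM_{ij}\hat x_j$, and let $f_j$ be an action worth $1$ at $\hat x_j$ and $0$ at the other beliefs. If $-f_j$ is offered, it is optimal for one type $i\ne j$ alone to accept, so $M_{ij}\le0$. If $f_j$ is offered, it is optimal for all types to accept, so $\sum_iM_{ij}\ge0$. For any menu, then,
\[
U(A)=\sum_{i,j}M_{ij}\,a_i(\hat x_j)\ \ge\ \sum_jV_A(\hat x_j)\sum_iM_{ij}\ \ge\ 0.\qedhere
\]
\end{proof}

\subsection{Main Results}

From now on $n\ge3$. Our first lemma says that errors placed in close pairs along a circle are almost invisible to a short menu.

\begin{lemma}\label{hide}
Let $\Gamma$ be a circle, or a closed arc of one, that consists of full-support beliefs and lies in a plane $P$. There is a constant $C$ with the following property. Take distinct points $z_1,\dots,z_N\in\Gamma$. For each $j$, take two types of total probability $1/N$ whose Bayesian posteriors lie in $P$ and have weighted mean $z_j$. If their beliefs lie in $P$ and are close enough to $z_j$, this population earns at least $-CkI(A)/N$ from every menu $A$ of size at most $k$, however ties are broken.
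\end{lemma}

\begin{proof}
Number the $z_j$ along $\Gamma$. Require the beliefs of pair $j$ to be within $\ell^1$-distance $1/N$ of $z_j$ and to be at least $z_j/2$ in each coordinate. Also require that any selection of one belief per pair be in strictly convex position, in the order of the indices. All this holds when the beliefs are close enough to the $z_j$. By Remark~\ref{bound}, every chosen action has norm at most $C_0I(A)$, where $C_0$ depends only on $\Gamma$ and $\mu$.

Label each type by the restriction of her action to $P$. There are at most $k+1$ labels. Call a pair \emph{split} if its two labels differ. Going through the split pairs in order, select one type from each so that consecutive selected labels differ.

The resulting sequence has no subsequence $a,b,a,b$ with $a\neq b$. If it did, $a-b$ would be nonnegative at two opposite vertices of a convex quadrilateral and nonpositive at the other two. Evaluating where the diagonals cross shows that $a-b$ would vanish at all four vertices, and hence on $P$. A sequence on $K$ symbols with no equal neighbors and no subsequence $a,b,a,b$ has length at most $2K-1$ (Davenport and Schinzel, 1965). So at most $2k+1$ pairs are split.

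A split pair contributes at least $-C_0I(A)/N$. An unsplit pair with label $a$ contributes $a(z_j)/N$. This is at least $-C_0I(A)/N^2$, because $a$ is nonnegative at the pair's beliefs. The total is at least $-(2k+2)C_0I(A)/N$.
\end{proof}

The second lemma says what a short menu can reproduce. It can keep payoffs from rising much at the agent's own beliefs and at one further belief $\rho$. The proof combines the discounting device of Balcan et al.\ (2008), who credit Nisan, with the net argument of Dudley (1974). Put
\[
\eta_k=3n^{1/4}k^{-1/d}.
\]

\begin{lemma}\label{round}
Fix an agent, a menu $A\subset[-1,1]^\Theta$ with choices $a_i$, and a belief $\rho$. There is a menu $B$ of size at most $k$ whose choices $b_i$ satisfy
\[
b_i(\rho)\le a_i(\rho)+2\eta_k,\qquad b_i(\hat x_i)\le a_i(\hat x_i)+\eta_k,\qquad \max_\theta b_i(\theta)\le1+\eta_k.
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$. If $k<3^d$, then $\eta>1$ and $B=\{0\}$ works. Otherwise set $\tilde a=a-\eta\,a(\rho)\mathbf 1$ for $a\in A$. Choose $f_i\in A$ to maximize $\tilde f_i(\hat x_i)$, and let $g_i$ be the orthogonal projection of $f_i$ onto the vectors whose coordinates sum to zero.

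The points $z_i=\sqrt n\,\hat x_i+g_i$ lie in a $d$-dimensional ball of radius $2\sqrt n$. Let $R$ be a maximal set of types whose points are more than $r=6\sqrt n\,k^{-1/d}$ apart. Comparing volumes gives $|R|\le(1+4\sqrt n/r)^d\le k$. Let $B=\{0\}\cup\{\tilde f_j:j\in R\}$. For each $i$ there is a $j\in R$ with $|z_i-z_j|\le r$, and the optimality of $\tilde f_j$ at $\hat x_j$ gives
\[
\tilde f_i(\hat x_i)-\tilde f_j(\hat x_i)\le(g_i-g_j)\cdot(\hat x_i-\hat x_j)\le\frac{|z_i-z_j|^2}{4\sqrt n}\le\eta^2 .
\]
Write type $i$'s choice from $B$ as $b_i=\tilde c_i$ with $c_i\in A$. Then $\tilde c_i(\hat x_i)\ge\tilde a_i(\hat x_i)-\eta^2$, while $c_i(\hat x_i)\le a_i(\hat x_i)$. Together these yield $c_i(\rho)\le a_i(\rho)+\eta$. All three inequalities now follow from $b_i\le c_i+\eta\mathbf 1$.
\end{proof}

Define
\[
w(\theta)=\min\Big\{1,\frac{1-\mu(\theta)}{\mu(\theta)}\Big\},\qquad\text{so that}\qquad\sum_\theta\mu(\theta)w(\theta)=\Lambda(\mu).
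\]
If no state has probability above one half, $w$ is identically one.

\begin{theorem}\label{main}
Let $n\ge3$ and let $\mu$ have full support.
\begin{enumerate}
\item For each $\varepsilon>0$ there is a $C=C(\mu,\varepsilon)$ such that, for every $k$, there are a $k$-proof agent with at most $Ck$ types and a menu in $[-1,1]^\Theta$ of size at most $Ck$ with the following property. With probability at least $1-\varepsilon$, she loses at least $w(\theta)-\varepsilon$, where $\theta$ is the realized state.
\item For every $k$,
\[
\Lambda(\mu)\ \le\ \sup\{L:\text{the agent is $k$-proof}\}\ \le\ \Lambda(\mu)+2\eta_k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first split the prior into beliefs at which two guesses are tied. We then bend the ties and hide the agent's errors along them.

\medskip\noindent\textbf{Step 1. A guessing game.} Let $g^\theta$ pay $w(\theta)$ in state $\theta$ and $-w(\theta')$ in each state $\theta'\ne\theta$. For distinct $\theta,\theta'$, let $y_{\theta\theta'}$ be the belief supported on these two states that is proportional there to $1/w$. At this belief $g^\theta$ and $g^{\theta'}$ are worth zero, and every other guess is worth less.

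Each number $\mu(\theta)w(\theta)$ is at most $\Lambda(\mu)/2$. Lay half-open arcs of these lengths around a circle of circumference $\Lambda(\mu)$, and match antipodal points. No arc is matched with itself, so the vector $(\mu(\theta)w(\theta))_\theta$ is a nonnegative combination of the vectors $e_\theta+e_{\theta'}$. Dividing each coordinate by $w$ expresses the prior as a convex combination
\[
\mu=\sum_{\theta<\theta'}q_{\theta\theta'}\,y_{\theta\theta'},
\]
where we have labeled the states $1,\dots,n$.

\medskip\noindent\textbf{Step 2. Bending the ties.} For a belief $z$, let $Q_z(\theta)=2z(\theta)-|z|^2\in[-1,1]$. At belief $y$, the unique maximizer of $Q_z(y)$ is $z=y$, with value $|y|^2$. For $0<\tau\le\varepsilon/n$, let $A^*$ consist of $0$ and the actions
\[
\frac{g^\theta+\varepsilon\mathbf 1+\tau\theta\,Q_z}{1+2\varepsilon},\qquad\theta\in\Theta,\quad z\in\Delta(\Theta).
\]
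Then $A^*\subset[-1,1]^\Theta$. Up to the common denominator, the best action that guesses $\theta$ is worth
\[
G_\theta(y)=g^\theta(y)+\varepsilon+\tau\theta|y|^2 .
\]

Fix a pair $\theta<\theta'$. Mix $y_{\theta\theta'}$ with a little of the full-support belief proportional to $1/w$. This gives a nearby full-support belief $y'$ at which $g^\theta=g^{\theta'}$. Since $n\ge3$, the points $e_\theta,e_{\theta'},y'$ span a plane $P$. Take $y'$ close enough to $y_{\theta\theta'}$, and a closed disc $O\subset P$ around $y'$ small enough, that:
\begin{itemize}
\item every point of $O$ is a full-support belief within $\ell^1$-distance $\varepsilon\underline\mu$ of $y_{\theta\theta'}$;
\item on $O$, both $g^\theta$ and $g^{\theta'}$ strictly exceed $-\varepsilon$ and all other guesses.
\end{itemize}
Now fix $\tau$ small enough that three things hold for every pair. First, every optimal action on $O$ guesses $\theta$ or $\theta'$. Second, $G_\theta-G_{\theta'}$ takes both signs in the interior of $O$. Third, this difference is strictly increasing on $O$ in the direction $e_\theta-e_{\theta'}$. Its quadratic part is $\tau(\theta-\theta')|y|^2$, so its zero set in $P$ is a circle. Let $\Gamma$ be a closed arc of that circle in the interior of $O$. None of these choices depends on $k$.

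\medskip\noindent\textbf{Step 3. The agent.} Take $N$ distinct points $z_j\in\Gamma$. Obtain $x_j^+$ from $z_j$ by moving all the mass of $\theta'$ to $\theta$, and obtain $x_j^-$ by the reverse move. Both lie in $P$. Give them probabilities that sum to $1/N$ and make their weighted mean $z_j$. Give them the beliefs
\[
\hat x_j^{\pm}=z_j\mp h\,(e_\theta-e_{\theta'}),
\]
with $h>0$ small. Facing $A^*$, the type with posterior $x_j^+$ strictly prefers to guess $\theta'$, a state to which $x_j^+$ assigns probability zero. The other type is likewise sure to be wrong.

Combine these populations with the weights $q_{\theta\theta'}$. The mean Bayesian posterior is within $\varepsilon\underline\mu$ of $\mu$, and so is at most $(1+\varepsilon)\mu$. Let $N$ be a large enough constant times $k$, and then let $h$ be small enough. By Lemma~\ref{hide}, the combined population earns at least $-\varepsilon I(A)$ from every menu of size at most $k$. Remark~\ref{cushion} with $\kappa=\varepsilon$ gives a $k$-proof agent with at most $n^2N+n$ types.

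With probability at least $1-2\varepsilon$ she guesses wrongly. In state $\theta$ she then loses at least $(w(\theta)-2\varepsilon)/(1+2\varepsilon)\ge w(\theta)-4\varepsilon$. Deleting unchosen actions and replacing $\varepsilon$ by $\varepsilon/4$ proves part 1. The expected loss in part 1 is at least $\Lambda(\mu)-3\varepsilon$, which gives the lower bound in part 2.

\medskip\noindent\textbf{Step 4. The upper bound.} Take a $k$-proof agent and a menu $A\subset[-1,1]^\Theta$. Apply Lemma~\ref{round} with $\rho=e_{\theta^*}$, where $\theta^*$ is a most likely state. Then $b_i-a_i$ is at most $2\eta_k$ in state $\theta^*$ and at most $2+\eta_k$ in the others. Therefore
\[
0\le U(B)\le U(A)+2\big(1-\mu(\theta^*)\big)+2\eta_k .
\]
Together with $L\le1$, this is the stated bound.
\end{proof}

The construction does not rely on tie-breaking. The agent is safe under the worst selection, and her losses come from strict preferences. The number of types is also of the smallest possible order, since a $k$-proof agent with at most $k$ types is unexploitable.

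Nor can the probability of a loss be raised to one. Let type $i$ have the largest value of $V_A(\hat x_i)$. If $a_i-V_A(\hat x_i)\mathbf 1$ is offered alone, it is optimal for only this type to accept. So a $1$-proof agent has $a_i(x_i)\ge V_A(\hat x_i)\ge0$.

The agent in Theorem~\ref{main} misjudges the direction of her evidence. Misjudging only its strength is enough to keep exposure away from zero.

\begin{proposition}\label{mixed}
Let $n\ge3$. There is a $c(\mu)>0$ such that, for every $k$, some $k$-proof agent has exposure at least $c(\mu)$ although each of her types overreacts or underreacts.
\end{proposition}

\begin{proof}
Choose $r\le1/4$ and a plane through $\mu$ in which the closed disc of radius $2r$ around $\mu$ consists of full-support beliefs. Let $\omega_1,\dots,\omega_N$ be equally spaced unit directions in this plane. For each $j$ take two types, each of probability $1/(2N)$:
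\[
(x,\hat x)=\big(\mu+\tfrac r2\omega_j,\ \mu+(r+h)\omega_j\big)\quad\text{and}\quad(x,\hat x)=\big(\mu+\tfrac{3r}2\omega_j,\ \mu+(r-h)\omega_j\big).
\]
The first overreacts and the second underreacts. For large $N$ and small $h$, Lemma~\ref{hide} and Remark~\ref{cushion} with $\kappa=r/32$ produce a $k$-proof agent.

Offer the actions $y\mapsto\frac12(\omega_j\cdot(y-\mu)-r)$, which lie in $[-1,1]^\Theta$. The first type in pair $j$ takes action $j$ and loses $r/4$. The second declines. The exposure is therefore at least $(r/8-2\kappa)/(1+2\kappa)\ge r/17$.
\end{proof}

\subsection{Overreacters: The Number of Actions}

Long menus help against overreacters too, for an economic reason. A well-informed type profits from the actions meant for the mistaken types, but she can take only one of them. The principal pays her rent once and collects from every mistaken type.

\begin{theorem}\label{count}
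Let $n\ge3$. An exploitable overreacter with $m\ge4$ types can be exploited by a menu of size at most $m-3$. For every $m\ge5$ and every full-support prior, some exploitable overreacter with $m$ types is $(m-4)$-proof.
\end{theorem}

\begin{proof}
For the first statement we may assume the agent is $1$-proof. Let $H=\conv\{\hat x_1,\dots,\hat x_m\}$. Since $\sum_ip_i(1-\lambda_i)(\hat x_i-\mu)=0$, the set $H$ contains $\mu$, and hence every $x_i$. By Proposition~\ref{one} the $x_i$ are not collinear, so $H$ has at least three vertices.

A type whose belief is a vertex must be Bayesian. Otherwise an action that is zero at that vertex and negative on the rest of $H$ exploits the agent. Now take an exploiting menu and keep only $0$ and the actions chosen by the non-Bayesian types, of whom there are at most $m-3$. Their choices remain optimal, and the Bayesian types are weakly worse off. So the smaller menu still exploits her.

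For the second statement let $N=m-3\ge2$. Use affine coordinates $(u,v)$ on a plane with origin $\mu$, in units small enough that all points below are beliefs. Put
\[
y_j=(j,\,1-j^2),\qquad h_j=1+j(j+1)\qquad(0\le j\le N),
\]
and let $T=h_N$ and $f=(0,T)$. The numbers $q_j=T/h_j-1$, for $0\le j<N$, are positive and strictly decreasing. Let $\rho=\max_{1\le j<N}q_j/q_{j-1}<1$ and $\gamma=N-1+\rho$. Up to normalization of the weights, the agent consists of:
\begin{itemize}
\item for each $j<N$, an overreacting type with belief $y_j$, weight $\gamma T+q_j$, and Bayesian posterior $\frac{\gamma T}{\gamma T+q_j}\,y_j$;
\item Bayesian types at $y_N$ and $f$, with weights $\gamma T$ and $\gamma$;
\item a Bayesian type at a point $b$, with a weight $\beta$ that makes the mean posterior equal to the origin.
\end{itemize}
The point $b$ has a negative first coordinate, and it is as close to the origin as we like when $\beta$ is large. Given a menu with value function $V$, let $t_j=-a_j(\mu)$ and $Z=V(f)+T\sum_{l=0}^NV(y_l)\geq 0$. The agent's payoff is a positive multiple of
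\begin{equation}\label{pay}
\gamma Z+\beta V(b)-\sum_{j<N}q_jt_j .
\end{equation}

The point $(0,h_j)$ equals both $(h_j/T)f$ and $(j+1)y_j-jy_{j+1}$. Evaluating $a_j$ there gives
\[
\frac{h_j}T\big(a_j(f)-q_jt_j\big)=(j+1)a_j(y_j)-j\,a_j(y_{j+1})\ge-jV(y_{j+1}).
\]
Since $j\le h_j$, we obtain $q_jt_j\le Z$. Suppose the menu has size at most $N-1$. Then either some type $j<N$ takes the outside option, or two types $i<j<N$ take the same action. In the first case $q_jt_j=0$. In the second, $q_jt_j=(q_j/q_i)q_it_i\le\rho Z$. Either way $\sum_jq_jt_j\le\gamma Z$, so the agent is $(N-1)$-proof.

Finally, offer the $N$ actions
\[
\ell_j(u,v)=\frac{v+(2j+1)u-h_j}{T-h_j},\qquad0\le j<N,
\]
extended affinely off the plane. The numerator of $\ell_j(y_i)$ is $-(i-j)(i-j-1)\le0$, and $\ell_j(f)=1$. Thus $Z=1$, and $V(b)=0$ for $b$ near the origin. It is optimal for type $j$ to take $\ell_j$, which gives $q_jt_j=1$. Expression \eqref{pay} then equals $\gamma-N<0$.
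\end{proof}

In particular, for every $k$ some overreacter is $k$-proof but not $(k+1)$-proof. An induction on the number of actions can fail at any prescribed step.

\subsection{Overreacters: The Size of the Loss}

Lemma~\ref{round} will bound the exposure of a $k$-proof overreacter by $2\eta_k$. To match this order we use about $k$ small spheres in place of one circle. We must show that the value function of a short menu cannot do much of its bending on them.

Write $B_r$ for the open ball of radius $r$ around $0\in\mathbb R^d$, $S$ for the unit sphere, and $|E|$ for the Lebesgue measure of a set $E$. The distributional Laplacian of a convex function $W$ is a nonnegative measure, which we denote by $\mathsf m_W$. We use two standard facts about subgradients (Guti\'errez, 2001, Chapter 1). The slopes that belong to $\partial W(y)$ for more than one $y$ form a null set. And the Monge--Amp\`ere measures $E\mapsto|\partial W(E)|$ converge weakly when convex functions converge locally uniformly.

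\begin{lemma}\label{sphere}
Let $d\ge2$, and let $W$ be convex and Lipschitz on $B_2$. If $\mathsf m_W(S)>0$, then $|\partial W(B_2)|>0$.
\end{lemma}

\begin{proof}
Let $J(\omega)$ be the jump in the derivative of $r\mapsto W(r\omega)$ at $r=1$. Test $\mathsf m_W$ against $(1-\big||y|-1\big|/h)_+$, integrate by parts, and let $h\downarrow0$. This shows that $\mathsf m_W(S)$ is the surface integral of $J$.

By Rademacher's theorem, the restriction of $W$ to $S$ is differentiable almost everywhere. At such a point all subgradients have the same tangential part, so
\[
\partial W(\omega)=\{p(\omega)+s\omega:0\le s\le J(\omega)\}
\]
for some $p(\omega)$. Choose $\tau>0$ and a set $E\subset S$ of such points, of positive surface measure, on which $J\ge2\tau$. Let
\[
F=\{p(\omega)+s\omega:\omega\in E,\ \tau\le s\le2\tau\}\subset\partial W(B_2).
\]
For $q=p(\omega)+s\omega$ and $q'=p(\omega')+s'\omega'$ in $F$, monotonicity of subgradients gives
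\[
(q-q')\cdot(\omega-\omega')\ge(s\omega-s'\omega')\cdot(\omega-\omega')\ge\tau|\omega-\omega'|^2 .
\]
Hence $q\mapsto(\omega,q\cdot\omega)$ is a well-defined Lipschitz map from the bounded set $F$ to $S\times\mathbb R$. Its image contains an interval of length $\tau$ over each point of $E$, and so has positive $d$-dimensional measure. Therefore $F$ is not null.
\end{proof}

\begin{lemma}\label{shells}
Let $d\ge2$ and $\xi>0$. There are $\delta\in(0,1/2)$ and $c_0>0$, depending only on $d$ and $\xi$, with the following property. Let $0<\sigma\le1/4$, let the points $z_j\in\overline{B_3}$ be at least $8\sigma$ apart, and put
\[
\Sigma=\bigcup_j\big\{y:\big||y-z_j|-\sigma\big|\le\delta\sigma\big\}.
\]
If $V$ is a maximum of $K\le c_0\sigma^{-d}$ affine functions and is $1$-Lipschitz on $B_5$, then $\mathsf m_V(\Sigma)\le\xi$.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $d$. For a convex $W$ on $\mathbb R^d$, put $D(W)=\diam\partial W(B_2)$. We first check that
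\begin{equation}\label{two}
\mathsf m_W(\overline{B_{3/2}})\le C\,D(W),\qquad D(W)\le C\,\mathsf m_W(B_4).
\end{equation}
Subtract a supporting affine function, so that $W\ge W(0)=0$. Then $W$ is $D(W)$-Lipschitz on $B_2$, and testing against a cutoff function gives the first inequality. For the second, testing against $(16-|y|^2)_+$ gives
\[
16\,\mathsf m_W(B_4)\ge2\int_{B_4}y\cdot\nabla W\ge2\int_{B_4}W .
\]
By Jensen's inequality on unit balls, $\sup_{B_3}W\le C\int_{B_4}W$. And every subgradient on $B_2$ has norm at most $\sup_{B_3}W$.

Write $S^\delta=\{y:\big||y|-1\big|\le\delta\}$.

\begin{claim}\label{thin}
For each $\varepsilon>0$ there is a $\delta\in(0,1/2)$ such that every convex $W$ with $|\partial W(B_2)|\le\delta D(W)^d$ satisfies $\mathsf m_W(S^\delta)\le\varepsilon D(W)$.
\end{claim}

\begin{proof}
Otherwise there are counterexamples $W_l$ for $\delta=1/l$. Normalize them so that $D(W_l)=1$ and $W_l\ge W_l(0)=0$. A subsequence converges uniformly on $B_2$ to a convex Lipschitz function $W$. Weak convergence of the Laplacians gives $\mathsf m_W(S^\delta)\ge\varepsilon$ for every small $\delta$, and so $\mathsf m_W(S)\ge\varepsilon$. Weak convergence of the Monge--Amp\`ere measures gives $|\partial W(B_2)|=0$. This contradicts Lemma~\ref{sphere}.
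\end{proof}

Fix $\varepsilon$ and the corresponding $\delta$. Let $W_j(y)=V(z_j+\sigma y)/\sigma$, $G_j=\partial W_j(B_2)$, and $D_j=\diam G_j$. Note that $\mathsf m_V(z_j+\sigma E)=\sigma^{d-1}\mathsf m_{W_j}(E)$. Call $j$ \emph{thin} if $|G_j|\le\delta D_j^d$, and \emph{thick} otherwise.

The balls $z_j+\sigma B_4$ are disjoint and lie in $B_4$. By \eqref{two} and the Lipschitz bound,
\[
\sigma^{d-1}\sum_jD_j\le C\,\mathsf m_V(B_4)\le C.
\]
By Claim~\ref{thin}, the thin indices therefore contribute at most $C\varepsilon$ to $\mathsf m_V(\Sigma)$.

The sets $G_j$ overlap only in null sets and lie in the closed unit ball. Each contains one of the $K$ slopes of $V$. So those with $r<D_j\le2r$ are covered by $K$ balls of radius $2r$, and each thick one among them has volume above $\delta r^d$. There are thus at most $C\delta^{-1}\min\{K,r^{-d}\}$ thick indices with $r<D_j\le2r$. Summing over dyadic $r$, and using $d\ge2$,
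\[
\sum_{j\text{ thick}}D_j\le C\delta^{-1}K^{1-1/d}.
\]
The first inequality in \eqref{two} now gives $\mathsf m_V(\Sigma)\le C\varepsilon+C\delta^{-1}(K\sigma^d)^{1-1/d}$. Choose $\varepsilon$ small, and then $c_0$ small.
\end{proof}

\begin{theorem}\label{rate}
Let $n\ge3$ and let $\mu$ have full support. There is a $c(\mu)>0$ such that, for every $k$,
\[
c(\mu)\,k^{-1/(n-1)}\ \le\ \sup\{L:\text{the agent is a $k$-proof overreacter}\}\ \le\ 6n^{1/4}k^{-1/(n-1)} .
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{round} with $\rho=\mu$. Each $x_i$ lies between $\mu$ and $\hat x_i$, so $b_i(x_i)\le a_i(x_i)+2\eta_k$. Hence $0\le U(B)\le U(A)+2\eta_k$.

For the lower bound, identify the affine hull of the simplex with $\mathbb R^d$, so that $\mu=0$ and $\overline{B_5}$ consists of full-support beliefs. The constants $c,c_1,C,C_1,M$ below depend only on $\mu$. Let $\xi>0$, to be chosen later as a function of $\mu$. Take $\delta$ and $c_0$ from Lemma~\ref{shells}, and put
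\[
\sigma=\min\big\{1/4,\ (c_0/(k+1))^{1/d}\big\}.
\]
Choose a maximal $8\sigma$-separated set of points $z_j$ with $2\le|z_j|\le3$. There are at least $c\sigma^{-d}$ of them. Define
\[
\psi(y)=\tfrac1{16}\max_j\Big(\delta\sigma-\big||y-z_j|-\sigma\big|\Big)_+ .
\]
This function is $1/16$-Lipschitz and vanishes outside $\Sigma\subset\{1<|y|<4\}$.

\medskip\noindent\textbf{Step 1. A continuum of types.} Let $\nu$ be the following distribution of pairs $(x,\hat x)$. Draw $\omega$ from the uniform probability $d\omega$ on $S$. With probability $1/4$, set $x=\hat x=4\omega$. Otherwise set $x=0$ and $\hat x=r\omega$, where $r\in[1,4]$ has density $r^{-2}-\partial_r\psi(r\omega)$. This density is nonnegative and has total mass $3/4$.\footnote{Without $\psi$, the law of $r$ is the equal-revenue distribution familiar from monopoly pricing.}

Fix a menu with value function $V$, and let $v(r)=V(r\omega)$. For almost every $r$, the type $(0,r\omega)$ loses $t(r\omega)=rv'(r)-v(r)$. This is nondecreasing in $r$, and $(v/r)'=t/r^2$. So the payoff under $\nu$ is
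\begin{equation}\label{identity}
U_\nu(A)=\int_SV(\omega)\,d\omega-\Psi(V),
\end{equation}
where
\[
\Psi(V)=-\int_S\!\int_1^4t\,\partial_r\psi\,dr\,d\omega=\int_S\!\int_1^4\psi(r\omega)\,d_rt(r\omega)\,d\omega .
\]

\medskip\noindent\textbf{Step 2. Short menus extract little.} If $V$ is smooth and convex, then $\partial_rt=r\,\partial_{rr}V$ is at most $r$ times the Laplacian of $V$. Hence $\Psi(V)\le C\int\psi\,d\mathsf m_V$. By mollification the same inequality holds for every convex $V$.

By Remark~\ref{bound}, $V_A$ is $CI(A)$-Lipschitz on $B_5$. For a menu of size at most $k$, Lemma~\ref{shells} and \eqref{identity} therefore give
\[
U_\nu(A)\ge-C_1\xi\delta\sigma\,I(A).
\]

\medskip\noindent\textbf{Step 3. A long menu extracts more.} Let $a_z(y)=2z\cdot y-|z|^2-1$. Let $A^*$ consist of $0$, the actions $a_z$ with $|z|\le4$, and the actions $a_{z_j}+\sigma^2\mathbf 1$. Its payoffs are bounded in absolute value by some $M$. On $\overline{B_4}$ its value function is
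\[
V^*(y)=(|y|^2-1)_++\sum_j\big(\sigma^2-|y-z_j|^2\big)_+ ,
\]
which vanishes on $S$.

Consider a ray from the origin that passes within $\sigma/2$ of $z_j$. Where it crosses the sphere $|y-z_j|=\sigma$, the function $t$ jumps up by at least $\sigma$, and $\psi=\delta\sigma/16$. For each $j$, such rays have probability at least $c\sigma^{d-1}$. Summing over $j$ gives
\[
U_\nu(A^*)=-\Psi(V^*)\le-c_1\delta\sigma .
\]
Now fix $\xi=c_1/(16C_1M)$, and put $\kappa=2C_1\xi\delta\sigma$.

\medskip\noindent\textbf{Step 4. Finitely many types.} Choose populations $\nu_l$ that converge weakly to $\nu$, have beliefs in $\overline{B_4}$, and consist of overreacting and Bayesian types. To obtain them, discretize $\nu$ and replace each posterior $x=0$ by $\hat x/l$. We claim that for large $l$,
\begin{equation}\label{uniform}
U_{\nu_l}(A)\ge U_\nu(A)-\tfrac\kappa2I(A)
\end{equation}
for all menus of size at most $k$, however ties are broken.

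Suppose that menus $A_l$ violate \eqref{uniform} along a subsequence. By Remark~\ref{bound} we have $I(A_l)>0$, so we may scale to $I(A_l)=1$. Delete the nonzero actions that are optimal nowhere on $\overline{B_4}$, which changes neither payoff. The remaining actions are uniformly bounded. Along a further subsequence they converge to the actions of a finite menu $A$.

Off finitely many hyperplanes, the optimal action in $A$ at $\hat x$ is unique, and any optimal actions in $A_l$ at beliefs tending to $\hat x$ converge to it. These hyperplanes carry no mass under the distribution of $\hat x$, because $d\ge2$. By the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) and bounded convergence, both $U_{\nu_l}(A_l)$ and $U_\nu(A_l)$ tend to $U_\nu(A)$. They differ by at least $\kappa/2$, a contradiction.

The optimal action in $A^*$ is also unique $\nu$-almost everywhere, so $U_{\nu_l}(A^*)\to U_\nu(A^*)$ under any tie-breaking. The mean Bayesian posterior of $\nu_l$ tends to $\mu$. For large $l$, then, Step 2, \eqref{uniform}, and Remark~\ref{cushion} give a $k$-proof overreacter whose payoff from $A^*$ is at most
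\[
\frac{-c_1\delta\sigma/2+2\kappa M}{1+2\kappa}=-\frac{c_1\delta\sigma}{4(1+2\kappa)} .
\]
Here $\delta$ depends only on $\mu$, $\kappa$ is bounded, and $\sigma$ has order $k^{-1/d}$. Dividing $A^*$ by $M$ completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences} 74, 2008.

N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. arXiv:1401.3146, 2014.

D. Blackwell. Comparison of experiments. \emph{Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.

D. Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 1953.

L. Braghieri. Biased decoding and the foundations of communication. Working paper, 2023.

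P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing lotteries. \emph{Journal of Economic Theory} 156, 2015.

H. Davenport and A. Schinzel. A combinatorial problem connected with differential equations. \emph{American Journal of Mathematics} 87, 1965.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10, 1974.

Y. A. Gonczarowski. Bounding the menu-size of approximately optimal auctions via optimal-transport duality. \emph{STOC}, 2018. arXiv:1708.08907.

C. E. Guti\'errez. \emph{The Monge--Amp\`ere Equation}. Birkh\"auser, 2001.

S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183, 2019. arXiv:1304.6116.

S. Johansen. The extremal convex functions. \emph{Mathematica Scandinavica} 34, 1974.

R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. \emph{COLT}, 2023. arXiv:2307.00168.

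S. Morris and H. S. Shin. The rationality and efficacy of decisions under uncertainty and the value of an experiment. \emph{Economic Theory} 9, 1997.

M. J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics} 17, 1989.

A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

K. von Beringe and M. Whitmeyer. The perils of overreaction. arXiv:2405.08087, 2024.

M. Whitmeyer. Blackwell-monotone updating rules. arXiv:2302.13956, version of April 2026.

S. Zhao, M. P. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. arXiv:2107.05719, 2021.

\endgroup
\end{document}
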